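\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title[Obstacle Problems with Commuting Feller Generators]
{Viscosity Solutions for Nonconvex Obstacle Problems with Commuting Feller Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\min(au-F(L_1u,\dots,L_nu)-f,\,u-g)=0$ on a locally compact separable metric space. The $L_i$ generate commuting conservative Feller semigroups, $F$ is Lipschitz and nondecreasing, $a>0$, and $f,g$ are bounded and continuous. For $n=2$ and $F$ onto in each variable (for instance, uniformly elliptic), we prove the comparison principle and the existence of a unique bounded continuous viscosity solution. No convexity of $F$ and no further property of the generators is needed. The same holds for every $n$ under certain convexity conditions on $F$. For $n=4$ we construct commuting Feller generators on a compact space and a function $F$, onto in each variable, for which comparison fails and there is no continuous solution. The case of general $F$ with $n=3$ is left open.
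\end{abstract}

\maketitle

\section{Introduction}

Uniqueness proofs for viscosity solutions usually double the variables, and so depend on the geometry of the state space and on the form of the operator; see \cite{CIL}. Dai and Menoukeu-Pamen \cite{DM} showed that optimal stopping is an exception. For \emph{any} conservative Feller generator $L$, the equation $\min(au-Lu-f,u-g)=0$ with bounded continuous data has exactly one bounded continuous viscosity solution. Their proof traps the value function between classical subsolutions and supersolutions obtained by penalization. Related results for the linear equation are in \cite{CK}.

We ask whether this generality survives when the process has several clocks whose speeds are controlled. Take independent Feller processes with generators $L_1,\dots,L_n$, as in continuous time bandit problems \cite{Ma}. Let two opposing players influence the speed of each process, and let the maximizer also choose when to stop. Dynamic programming formally leads to
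\begin{equation}\label{eq}
\min\big(au-F(L_1u,\dots,L_nu)-f,\;u-g\big)=0,
\end{equation}
where $F$ is nondecreasing but in general neither convex nor concave. Independence makes the semigroups commute, and without commutation comparison can fail even for linear $F$ (Example~\ref{ex:nc}). \emph{Is commutation alone enough for the comparison principle?}

The results we know do not decide this. The general comparison theorems for nonconvex equations with Markov generators \cite{DFKN,GMS} are set in $\R^d$. They require couplings that control the distance between two copies of the process. Equations with $F(Lu)$ for one L\'evy generator are treated in \cite{CJK}. For convex equations on metric spaces, \cite{NR} constructs viscosity solutions when the semigroups propagate Lipschitz bounds. None of these properties is part of the definition of a Feller semigroup.

We show that the answer depends on $n$. Let $F$ be Lipschitz, nondecreasing, and onto in each variable. For $n=2$, comparison holds for all commuting conservative Feller generators, and \eqref{eq} has a unique bounded continuous solution (Theorems~\ref{thm:comp} and~\ref{thm:uni}). For $n=4$, both comparison and existence can fail (Theorem~\ref{thm:four}). The positive result also holds for every $n$, without the surjectivity condition, when $F$ is quasiconvex or quasiconcave, and thus contains the comparison principle of \cite{DM} for bounded functions. We do not settle $n=3$.

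The proof of comparison does not double the variables. We first treat a sum $A+B$ of a convex and a concave nondecreasing function, with $A$ bounded below. If $\sA$ and $\sB$ are the corresponding nonlinear semigroups at a small time, then, up to a truncation, subsolutions satisfy $u\le\sB\sA u$ and supersolutions satisfy $v\ge\sA\sB v$. Hence $\sA u$ and $v$ satisfy opposite inequalities for the same monotone map. We then show that in the plane such sums separate the level sets of $F$. Sums of this kind, called equations of twisted type, were studied for their Euclidean regularity theory by Collins \cite{Co}, following \cite{SW}. The semigroups are Nisio's envelopes \cite{Ni,NR}, which we regularize by Krylov's mollification argument \cite{Kr}. Shifting the order of play by one move is an old device in differential games \cite{Fr}.

Section~\ref{s:pre} fixes the setting, and Section~\ref{s:ex} constructs a subsolution and a supersolution. The positive results are proved in Section~\ref{s:uni} and the counterexample is built in Section~\ref{s:four}. Section~\ref{s:app} gives examples.

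\section{Preliminaries and problem formulation}\label{s:pre}

\subsection{Preliminaries}
We refer to \cite{BSW} for Feller semigroups. Vectors are ordered coordinatewise, $|w|=\max_i|w_i|$, and $\|\cdot\|$ is the supremum norm. The following is assumed throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $E$ is a locally compact separable metric space.
\item $(P^i_t)_{t\ge0}$, $1\le i\le n$, are conservative Feller semigroups on $C_0(E)$, and $P^i_tP^j_s=P^j_sP^i_t$.
\item $F:\R^n\to\R$ is nondecreasing and $|F(w)-F(w')|\le\Lambda|w-w'|$.
\item $a>0$ and $f,g\in C_b(E)$.
\end{enumerate}
\end{assumption}

Let $\bar E=E\cup\{\partial\}$ be the one-point compactification. If $E$ is compact we put $\bar E=E$, and all conditions at $\partial$ are void. With $\partial$ absorbing, the semigroups act on $\C=C(\bar E)$. Let $L_i$ be their generators there, and write
\[
D=\bigcap_iD(L_i),\qquad L\phi=(L_1\phi,\dots,L_n\phi),\qquad P_s=P^1_{s_1}\cdots P^n_{s_n}\quad(s\in\R^n_+).
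\]
For $\phi\in D$ and $b\in\R^n_+$ we have
\begin{equation}\label{dynkin}
P_{tb}\phi-\phi=\int_0^tP_{rb}(b\cdot L\phi)\,dr.
\end{equation}
The average $M_\rho=\rho^{-n}\int_{[0,\rho]^n}P_s\,ds$ maps $\C$ into $D$, with $\|L_iM_\rho\phi\|\le2\|\phi\|/\rho$. Since $M_\rho\phi\to\phi$ as $\rho\to0$, the space $D$ is dense in $\C$.

\begin{lemma}\label{lem:loc}
Let $O\subset E$ be an open neighbourhood of $x_0$, and let $\eps,R>0$. There is $\chi\in D$ with
\[
\chi(x_0)=0,\qquad\chi\ge-\eps,\qquad|L\chi|\le\eps,\qquad\inf_{\bar E\setminus O}\chi>0,\qquad\chi(\partial)\ge R.
\]
\end{lemma}

\begin{proof}
By density there is $\chi_1\in D$ with $\chi_1(x_0)=0$ and $\chi_1\ge1$ outside $O$. Take $\beta>0$ with $\beta|\chi_1|,\beta|L\chi_1|\le\eps/2$. If $E$ is compact, $\chi=\beta\chi_1$ works. Otherwise let $\chi_2=(R+1)M_\rho(1-\varphi)$, where $\varphi\in C_c(E)$ and $0\le\varphi\le1$. Fix $\rho$ so large that $|L\chi_2|\le\eps/2$ for all such $\varphi$. By conservativeness, $\varphi$ can be chosen with $\chi_2(x_0)<\min(\beta,\eps/2,1)$. Then $\chi=\beta\chi_1+\chi_2-\chi_2(x_0)$ works.
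\end{proof}

\subsection{Problem formulation}
Put $H(x,r,w)=\min(ar-F(w)-f(x),\,r-g(x))$.

\begin{definition}[Viscosity Solution]\label{def}
A bounded upper (respectively, lower) semicontinuous function $u$ on $E$ is a \emph{subsolution} (respectively, \emph{supersolution}) of \eqref{eq} if
\[
H(x,u(x),L\phi(x))\le0\qquad(\text{respectively, }\ge0)
\]
whenever $\phi\in D$ and $u-\phi$ attains its maximum (respectively, minimum) over $E$ at $x$. A \emph{viscosity solution} is a function that is both. In particular it belongs to $C_b(E)$.
\end{definition}

It is enough to test at one maximum point, as the next lemma shows. The same holds for supersolutions.

\begin{lemma}\label{lem:one}
Let $u$ be upper semicontinuous with $|u|\le M$. Suppose that for each $\phi\in D$ with
\begin{equation}\label{proper}
M-\phi(\partial)<\sup_E(u-\phi)
\end{equation}
the subsolution inequality holds at some maximum point of $u-\phi$. Then $u$ is a subsolution.
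\end{lemma}

\begin{proof}
Let $\phi\in D$ and let $u-\phi$ be maximal at $x_0$. Take $\chi$ from Lemma~\ref{lem:loc}, with $R$ so large that $\phi+\chi$ satisfies \eqref{proper}. Every maximum point $x$ of $u-\phi-\chi$ lies in $O$ and satisfies $(u-\phi)(x)\ge(u-\phi)(x_0)-\eps$. As $O$ shrinks and $\eps\to0$, the triple $(x,u(x),L(\phi+\chi)(x))$ therefore tends to $(x_0,u(x_0),L\phi(x_0))$.
\end{proof}

\begin{remark}\label{rem:core}
Definition~\ref{def} is unchanged if $D$ is replaced by a subspace that is dense for the graph norm $\|\phi\|+\sum_i\|L_i\phi\|$. Indeed, let $\phi_k\to\phi$ in this norm, where $\phi$ satisfies \eqref{proper}. Along a subsequence, maximum points $x_k$ of $u-\phi_k$ converge to a maximum point $x$ of $u-\phi$, and $u(x_k)\to u(x)$. So Lemma~\ref{lem:one} applies. For $n=1$ we may thus test with a core enlarged by the constants, as in \cite{DM}.
\end{remark}

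\section{Existence of viscosity subsolutions and supersolutions}\label{s:ex}

For $h>0$ let $L^h_i=(P^i_h-I)/h$. These operators act on $C_b(E)$, because the semigroups are conservative. Consider
\begin{equation}\label{scheme}
H(x,u_h(x),L^hu_h(x))=0,\qquad x\in E,
\end{equation}
which corresponds to clocks moving in steps of length $h$. We use the relaxed limits of \cite{BS}.

\begin{proposition}\label{prop:ex}
Equation \eqref{scheme} has a unique solution $u_h\in C_b(E)$. The functions
\[
\overline u(x)=\limsup_{h\to0,\,y\to x}u_h(y),\qquad\underline u(x)=\liminf_{h\to0,\,y\to x}u_h(y)
\]
are a subsolution and a supersolution of \eqref{eq}, respectively.
\end{proposition}

\begin{proof}
With $K=\Lambda/h$, equation \eqref{scheme} says that $u_h$ is a fixed point of
\[
u\mapsto\max\Big(g,\ \frac{Ku+F(L^hu)+f}{a+K}\Big).
\]
The map $u\mapsto Ku+F(L^hu)$ is monotone, and adding a constant $c$ to $u$ adds $Kc$ to the image. So we have a contraction of $C_b(E)$. It preserves the ball of radius $M=\|g\|+(|F(0)|+\|f\|)/a$, whence $\|u_h\|\le M$.

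Let $\phi\in D$ satisfy \eqref{proper} for $\overline u$. Choose $h_k\to0$ and $y_k$ with $(u_{h_k}-\phi)(y_k)\to\sup(\overline u-\phi)$. For large $k$, the function $u_{h_k}-\phi$ has a maximum point $x_k$ in a fixed compact set. Along a subsequence, $x_k$ tends to a maximum point $x$ of $\overline u-\phi$, and $u_{h_k}(x_k)\to\overline u(x)$. Since $L^{h_k}u_{h_k}(x_k)\le L^{h_k}\phi(x_k)\to L\phi(x)$, we get $H(x,\overline u(x),L\phi(x))\le0$. Now apply Lemma~\ref{lem:one}. The proof for $\underline u$ is symmetric.
\end{proof}

\section{Uniqueness of viscosity solution}\label{s:uni}

\subsection{Main results}
We say that $F$ is \emph{onto in each variable} if $F(w+te_i)\to\pm\infty$ as $t\to\pm\infty$, for all $w$ and $i$. We call $G:\R^n\to\R$ \emph{twisted} if $G=A+B$, where $A$ is convex, $B$ is concave, both are finite and nondecreasing, and $A$ is bounded below or $B$ is bounded above. Twisted functions need not be Lipschitz.

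\begin{theorem}[Comparison Principle]\label{thm:comp}
Let Assumption~\ref{ass} and one of the following conditions hold:
\begin{enumerate}
\item $n=2$ and $F$ is onto in each variable;
\item $F$ is quasiconvex or quasiconcave;
\item $F$ is twisted.
\end{enumerate}
If $u$ is a subsolution and $v$ is a supersolution of \eqref{eq}, then $u\le v$.
\end{theorem}

\begin{proof}
This is proved in Section~\ref{s:proof}.
\end{proof}

\begin{theorem}\label{thm:uni}
Under the hypotheses of Theorem~\ref{thm:comp}, equation \eqref{eq} has a unique viscosity solution, and the solutions of \eqref{scheme} converge to it locally uniformly as $h\to0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:ex} and Theorem~\ref{thm:comp} give $\overline u\le\underline u$. Hence the two coincide, which yields existence and convergence. Uniqueness follows from Theorem~\ref{thm:comp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}\label{s:proof}
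Step 1 constructs the nonlinear semigroups. Step 2 proves a substitute for the Crandall--Ishii lemma, valid for twisted functions. Step 3 separates the level sets of $F$ by a twisted function, and Step 4 concludes.

\subsubsection*{\textbf{Step 1}}
Fix $h>0$ and a convex nondecreasing $A:\R^n\to\R$. A \emph{minorant} of $A$ is a pair $(b,c)$ with $b\cdot w+c\le A(w)$ for all $w$; necessarily $b\ge0$. An \emph{$A$-barrier} is a continuous map $\psi:[0,h]\to\C$ such that
\begin{equation}\label{barrier}
\psi(t+r)\ge P_{rb}\psi(t)+rc,\qquad0\le t\le t+r\le h,
\end{equation}
for every minorant $(b,c)$. The class of barriers is stable under finite minima and addition of constants. By commutation it is also stable under every $P_s$.

Choose minorants $(b_j,c_j)$ with $A(w)=\sup_j(b_j\cdot w+c_j)$. By averaging, we may assume that $b_1$ is positive in every variable on which $A$ depends. For $N\ge1$ and $\tau=h/N$ put
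\[
S_N\phi=\max_{j\le N}\,(P_{\tau b_j}\phi+\tau c_j),\qquad\sA_N=(S_N)^N.
\]
These maps are monotone and commute with the addition of constants, so they are nonexpansive on $\C$.

\begin{lemma}\label{lem:nisio}
For each $\phi\in\C$, the limit $\sA\phi=\lim_N\sA_N\phi$ exists in $\C$. Moreover:
\begin{enumerate}
\item for each $\eps>0$ there is an $A$-barrier with $\psi(0)\ge\phi$ and $\psi(h)\le\sA\phi+\eps$;
\item $\|\sA\phi-\phi\|\to0$ as $h\to0$;
\item if $A\ge0$, then $\sA\phi\ge\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By nonexpansiveness we may take $\phi\in D$. Discarding the variables on which $A$ does not depend, we may assume that all coordinates of $b_1$ are positive. Constants denoted by $C$ depend only on $\phi$, $A$ and $(b_1,c_1)$.

Put $y(k\tau)=(S_N)^k\phi$ for $k\ge0$, and interpolate linearly. Formula \eqref{dynkin} and the bound $b_j\cdot L\phi+c_j\le A(L\phi)$ give $\|S_N\phi-\phi\|\le C\tau$. Therefore
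\begin{equation}\label{y}
\|y(t)-y(t')\|\le C|t-t'|,\qquad y(t+\tau)\ge P_{\tau b_j}y(t)+\tau c_j\quad(j\le N).
\end{equation}
Commutation gives $P_sS_N\ge S_NP_s$. Since $P_s\phi\ge\phi-C|s|$, it follows that $P_sy(t)\ge y(t)-C|s|$. For the reverse bound, let $r$ be the least multiple of $\tau$ with $rb_1\ge s$. The lower bound for $P_{rb_1-s}y(t)$ and \eqref{y} give
\[
P_sy(t)\le P_{rb_1}y(t)+Cr\le y(t+r)+Cr\le y(t)+Cr.
\]
Thus $\|P_sy(t)-y(t)\|\le C(|s|+\tau)$.

Let $\kappa$ be a smooth probability density with compact support in $(0,\rho)^{n+1}$, and put
\[
z(t)=\iint\kappa(s,r)\,P_sy(t+r)\,ds\,dr.
\]
Then $\|z(t)-y(t)\|\le C(\rho+\tau)$. Given $\eps>0$, fix $\rho$ so that this is at most $\eps$ for large $N$. The map $(s,t)\mapsto P_sz(t)$ is smooth on $\R^n_+\times[0,2h]$. Its first and second derivatives are bounded by a constant $C'$ independent of $N$, because they fall on $\kappa$. In particular $|Lz(t)|\le C'$.

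By Dini's theorem there is $J$ with $\max_{j\le J}(b_j\cdot w+c_j)\ge A(w)-\eps$ for $|w|\le C'$. The function $z$ inherits the second inequality in \eqref{y}. Taylor's formula then gives $z'\ge b_j\cdot Lz+c_j-\eps$ on $[0,h]$, for all $j\le J$ and all large $N$. Hence $\psi(t)=z(t)+\eps+2\eps t$ satisfies $\psi'\ge A(L\psi)$. Differentiating $q\mapsto P_{(r-q)b}\psi(t+q)$ shows that $\psi$ is a barrier. Also
\[
\psi(0)\ge\phi,\qquad\psi(h)\le\sA_N\phi+2\eps(1+h).
\]
On the other hand, \eqref{barrier} gives $\psi(h)\ge\sA_M\phi$ for every $M$. So $(\sA_N\phi)$ is a Cauchy sequence, and (1) holds. Assertion (2) follows from \eqref{y}. Assertion (3) follows from (1), since $(0,0)$ is then a minorant.
\end{proof}

For a concave nondecreasing $B$, apply Lemma~\ref{lem:nisio} to $w\mapsto-B(-w)$ and change signs. We obtain an operator
\begin{equation}\label{B}
\sB\phi=\lim_N(T_N)^N\phi,\qquad T_N\phi=\min_{j\le N}\,(P_{\tau b'_j}\phi+\tau c'_j),
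\end{equation}
where the $(b'_j,c'_j)$ are affine majorants of $B$. Both $\sA$ and $\sB$ are monotone and commute with constants.

\subsubsection*{\textbf{Step 2}}
In this step $u$ and $v$ are arbitrary bounded functions on $\bar E$, upper and lower semicontinuous respectively. For $\theta\in\C$ and $\delta>0$ define
\begin{align*}
J^+&=\{L\phi(x):\ \phi\in D,\ u-\phi\text{ is maximal at }x\in\bar E,\ u(x)>\theta(x)-\delta\},\\
J^-&=\{L\phi(x):\ \phi\in D,\ v-\phi\text{ is minimal at }x\in\bar E,\ v(x)<\theta(x)+\delta\}.
\end{align*}

\begin{lemma}\label{lem:step}
Let $A$ be convex and $B$ concave, both finite and nondecreasing, and let $\eta>0$. The following hold for all sufficiently small $h$.
\begin{enumerate}
\item If $A+B\ge\eta$ on $J^+$, then $u\le\sB\sA y-\eta h$ for every $y\in\C$ with $y\ge\max(u,\theta-\delta/2)$.
\item If $A+B\le-\eta$ on $J^-$, then $v\ge\sA\sB y+\eta h$ for every $y\in\C$ with $y\le\min(v,\theta+\delta/2)$.
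\end{enumerate}
\end{lemma}

\begin{proof}
Changing signs turns (1) into (2), so we prove (1). Choose $\theta_0\in D$ between $\theta-3\delta/4$ and $\theta-\delta/2$, and suppose that
\begin{equation}\label{smallh}
h\big(\|b_1\cdot L\theta_0+c_1\|+\|B(L\theta_0)\|+\eta\big)\le\delta/4.
\end{equation}
Let $\psi$ be an $A$-barrier with $\psi(0)\ge y$. Fix $N$ and put $\psi_k(t)=(T_N)^k\psi(t)$, which is again an $A$-barrier. We claim that
\begin{equation}\label{ind}
u\le\psi_k(k\tau)-\eta k\tau,\qquad0\le k\le N.
\end{equation}
The case $k=N$, together with \eqref{B} and Lemma~\ref{lem:nisio}(1), proves the lemma.

The case $k=0$ is clear. Assume \eqref{ind} for some $k<N$. Let $(b',c')$ be a majorant of $B$ and put
\[
z(t)=P_{tb'}\psi_k(k\tau+t)+tc'-\eta(k\tau+t),\qquad0\le t\le\tau.
\]
It suffices to show $u\le z(\tau)$. We have $z(0)\ge u$. By \eqref{dynkin},
\[
\psi(t)\ge\theta_0-t\|b_1\cdot L\theta_0+c_1\|,\qquad P_{tb'}\theta_0+tc'\ge\theta_0-t\|B(L\theta_0)\|,
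\]
and the second bound holds for every majorant. So $z\ge\theta-\delta$ by \eqref{smallh}.

Given $\eps>0$, choose $\rho$ with $\|M_\rho z(t)-z(t)\|\le\eps$ on $[0,\tau]$, and let $Z(t)=M_\rho z(t)+\eps+\eps t$. Then $Z\ge z$, and $t\mapsto LZ(t)$ is continuous. For each minorant $(b,c)$ of $A$, \eqref{barrier} gives
\begin{equation}\label{Z}
Z(t)\ge P_{r(b+b')}Z(t-r)+r(c+c'-\eta+\eps),\qquad0\le r\le t.
\end{equation}
Suppose that $u-Z$ has a positive maximum over $[0,\tau]\times\bar E$, attained at $(t,x)$. Then $t>0$ and $p=LZ(t)(x)\in J^+$. Moreover $Z(t)(x)\le Z(t-r)(x)$. Insert this in \eqref{Z}, divide by $r$, and let $r\to0$ using \eqref{dynkin}. The result is
\[
(b\cdot p+c)+(b'\cdot p+c')\le\eta-\eps.
\]
Taking the supremum over $(b,c)$ gives $A(p)+B(p)\le\eta-\eps$, a contradiction. Hence $u\le Z(\tau)$, and we let $\eps\to0$.
\end{proof}

\begin{proposition}\label{prop:sums}
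Suppose that $u\le\theta\le v$ on $\bar E$ and that $u=v$ at some point. Then $J^+$ and $J^-$ are nonempty, and $\inf_{J^+}G\le\sup_{J^-}G$ for every twisted function $G$.
\end{proposition}

\begin{proof}
Any $\phi\in D$ with $\|\phi-\theta\|<\delta/2$ produces elements of both sets. By the symmetry $(u,\theta,v)\mapsto(-v,-\theta,-u)$, we may assume that $G=A+B$ with $A\ge0$. Suppose that the inequality fails. After adding a constant to $B$, we have $G\ge\eta$ on $J^+$ and $G\le-\eta$ on $J^-$ for some $\eta>0$. Fix $h$ so small that Lemma~\ref{lem:step} applies and
\begin{equation}\label{h}
\|\sA\theta-\theta\|+\|\sB\theta-\theta\|+2\eta h\le\delta/2.
\end{equation}
Call $(y,z)\in\C\times\C$ admissible if
\[
\max(u,\theta-\delta/2)\le y\le\theta\le z\le\min(v,\theta+\delta/2).
\]
The pair $(\theta,\theta)$ is admissible. For an admissible pair put $m=\max(\sA y-z)$. Since $\sA y\ge y\ge u$ and $z\le v$, we have $m\ge0$. By Lemma~\ref{lem:step}, the pair
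\[
y_1=\min\big(\theta,\max(\theta-\delta/2,\ \sB\sA y-\eta h)\big),\qquad
z_1=\max\big(\theta,\min(\theta+\delta/2,\ \sA\sB z+\eta h)\big)
\]
is admissible too. Now $\sB\sA y\le\sB z+m$, and \eqref{h} gives $\theta-\delta/2\le\sB\theta-\eta h\le\sB z+m-\eta h$. Hence $y_1\le\sB z+m-\eta h$, and so
\[
\sA y_1\le(\sA\sB z+\eta h)+m-2\eta h.
\]
By \eqref{h} we also have $\sA y_1\le\sA\theta\le(\theta+\delta/2)+m-2\eta h$. Therefore $\max(\sA y_1-z_1)\le m-2\eta h$. Repeating this step yields an admissible pair with $m<0$, which is impossible.
\end{proof}

\subsubsection*{\textbf{Step 3}}
This is the only step that uses conditions (1)--(3).

\begin{lemma}\label{lem:sep}
Let $F$ be as in Theorem~\ref{thm:comp}, and let $s<s'$ be such that $\{F\le s\}$ and $\{F\ge s'\}$ are nonempty. There is a twisted $G$ with $\sup_{\{F\le s\}}G<\inf_{\{F\ge s'\}}G$.
\end{lemma}

\begin{proof}
In case (3) take $G=F$. The two sets are a positive distance apart, so in case (2) we may take $G=\operatorname{dist}(\cdot,\{F\le s\})$ or $G=-\operatorname{dist}(\cdot,\{F\ge s'\})$.

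Consider case (1). After a translation and the addition of a constant, $F(0)=0$ and $s=-s'$. Take $r>0$ with $4\Lambda r<s'$. Define a lattice path $(\xi_k,\zeta_k)$ starting at $(0,0)$ as follows: increase $\xi$ by $r$ if $F(\xi_k,-\zeta_k)\le0$, and increase $\zeta$ by $r$ otherwise. By induction $|F(\xi_k,-\zeta_k)|\le\Lambda r$. Both coordinates tend to infinity, because $F$ is onto in each variable. The sequences
\[
\xi'_k=\xi_k+(1-2^{-k})r,\qquad\zeta'_k=\zeta_k+(1-2^{-k})r
\]
increase strictly, and $|F|\le3\Lambda r$ on the polygonal line $\Gamma$ through the points $(\xi'_k,-\zeta'_k)$.

Define $\alpha,\beta$ on $[0,\infty)$ by $\alpha(\xi'_k)=\beta(\zeta'_k)=t_k$ and linear interpolation. Here $t_0=0$, and the increments $t_{k+1}-t_k$ are chosen successively so large that the slopes of both functions increase and are at least $1$. Thus $\alpha$ and $\beta$ are convex, and $\alpha(\xi)=\beta(\zeta)$ exactly when $(\xi,-\zeta)\in\Gamma$. Exchanging the two variables gives a line $\tilde\Gamma$ in the opposite quadrant, and functions $\tilde\alpha,\tilde\beta$. With $t^\pm=\max(\pm t,0)$, the function
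\[
G(w)=\big[\alpha(w_1^+)+\tilde\alpha(w_2^+)\big]-\big[\tilde\beta(w_1^-)+\beta(w_2^-)\big]
\]
is twisted. It has slope at least $1$ in each variable, and its zero set is $\Gamma\cup\tilde\Gamma$.

If $G(w)\le2r$, then $G(w+(t,t))=0$ for some $t\ge-r$, so $F(w)\le4\Lambda r<s'$. Thus $G>2r$ on $\{F\ge s'\}$. In the same way $G<-2r$ on $\{F\le s\}$.
\end{proof}

\subsubsection*{\textbf{Step 4}}
We use the insertion theorem \cite{To}: on a metric space, if an upper semicontinuous function lies below a lower semicontinuous one, then some continuous function lies between them.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose that $\mu=u(x_1)-v(x_1)>0$ for some $x_1$. Choose $\eps>0$ with
\[
10\eps<\mu,\qquad a(\mu-9\eps)>(1+2\Lambda)\eps.
\]
Set $u(\partial)=\|u\|$ and $v(\partial)=-\|v\|$. Take $\chi_1$ from Lemma~\ref{lem:loc} at $x_1$, with $R=\|u\|+\|v\|$. Then $u-v-\chi_1$ attains its maximum over $\bar E$ at some $x_0\in E$, and $u(x_0)-v(x_0)\ge\mu-\eps$.

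Let $O\subset E$ be an open neighbourhood of $x_0$ on which $f$, $g$ and $\chi_1$ oscillate by less than $\eps$, and on which $u<u(x_0)+\eps$ and $v>v(x_0)-\eps$. Take $\chi_2$ from Lemma~\ref{lem:loc} for $x_0$ and $O$. Put $\chi=\chi_1+\chi_2+c$ and $\tilde u=u-\chi$, where the constant $c$ makes $\max(\tilde u-v)=0$. The compact set $K=\{\tilde u=v\}$ lies in $O$, and $\chi\ge u(x_0)-v(x_0)-2\eps$ on $O$.

For a metric $d$ on $\bar E$, let $e(x)=\frac12\inf_y[(v-\tilde u)(y)+d(x,y)]$. This function is continuous, nonnegative, and vanishes exactly on $K$. Choose $\theta\in\C$ with $\tilde u+e\le\theta\le v-e$. On $K$ we have $\theta=v=u-\chi$, so $K$ lies in the open set
\[
O'=\{x\in O:\ \theta(x)+\chi(x)>u(x_0)-3\eps,\ \ \theta(x)<v(x_0)+3\eps\}.
\]
Take $\delta\in(0,\eps)$ with $\{e<\delta\}\subset O'$, and form $J^\pm$ from $\tilde u,v,\theta,\delta$.

Let $p\in J^+$ and $q\in J^-$ arise at the points $x$ and $x'$. Both points lie in $O'$, so $u(x)>u(x_0)-4\eps$ and $v(x')<v(x_0)+4\eps$. Hence $u(x)-v(x')>\mu-9\eps$. The supersolution property gives $v(x')\ge g(x')$ and $F(q)\le av(x')-f(x')$. It follows that $u(x)>g(x)$, and the subsolution property gives $F(p+L\chi(x))\ge au(x)-f(x)$. Therefore
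\[
F(p)-F(q)\ge a(\mu-9\eps)-(1+2\Lambda)\eps>0.
\]
So $\inf_{J^+}F>\sup_{J^-}F$. By Lemma~\ref{lem:sep} the same strict inequality holds for a twisted function, contrary to Proposition~\ref{prop:sums}.
\end{proof}

\section{Failure of the comparison principle for four generators}\label{s:four}

\subsection{Main result}
For $\eps\ge0$ put $\gamma(t)=\eps\operatorname{arsinh}t$ and
\begin{equation}\label{F4}
F(w)=\max\big(\min(w_1,w_2),\ \min(w_3,w_4)\big)+\sum_{i=1}^4\gamma(w_i).
\end{equation}
This function is Lipschitz and nondecreasing. For $\eps>0$ it is onto in each variable.

\begin{theorem}\label{thm:four}
There are a compact metric space $E$, four commuting conservative Feller semigroups on $E$, and $f\in C(E)$ with the following property. Let $a=1$, $g=0$, and let $F$ be given by \eqref{F4} with $\eps\ge0$ sufficiently small. Then \eqref{eq} has no viscosity solution, and some subsolution exceeds some supersolution at a point.
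\end{theorem}

The construction is guided by a game in which the maximizer picks a pair of clocks and the minimizer picks which of the two advances. There are infinitely many stages, accumulating at time zero and using the two pairs alternately. Each stage contains a hidden wall with hidden gates. Hitting the wall reveals the next wall, while hitting a gate reveals the next gates as well.

If the minimizer misses a gate, the maximizer freezes that pair of clocks and runs the other. The minimizer must then guess the next gate, and most likely misses it too. In this way an arbitrarily early miss decides the payoff.

\subsection{Proof of Theorem~\ref{thm:four}}

\subsubsection*{\textbf{Step 1}}
We construct the state space. For $k\ge1$ let $p_k=2^{k+4}$ and $\lambda_k=p_k^3$. Put $\nu_{-1}=\nu_0=0$ and $\nu_k=\nu_{k-2}+p_k^2$.

There are four \emph{counters} $m=(m_1,\dots,m_4)$, with values in the compact space $\bar{\mathbb N}=\{0,1,\dots,\infty\}$. Counters $1,2$ serve the odd stages $k$, and counters $3,4$ serve the even ones. A counter serving stage $k$ decreases by one at rate $\lambda_k$ while its value is in $(\nu_{k-2},\nu_k]$, and $0$ is absorbing. Since $\sum_kp_k^2/\lambda_k<\infty$, this pure death chain comes down from infinity and is a Feller process on $\bar{\mathbb N}$.

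If counter $i$ serves stage $k$, its \emph{progress} in that stage is $\min((\nu_k-m_i)^+,p_k^2)$. Let $x_k$ and $y_k$ be the progress of the first and second counter of the pair, and let $\sigma_k=x_k+y_k$. Stage $k$ is \emph{open} if $\sigma_k<p_k^2$, and \emph{closed} otherwise. Clearly
\begin{equation}\label{order}
\sigma_k>0\quad\Longrightarrow\quad\text{stage }k+2\text{ is closed}.
\end{equation}

Let $\Omega$ be the compact space of sequences $\omega=(s_k,r_k)_{k\ge1}$ with $s_k\in\{1,\dots,p_k^2-1\}$ and $r_k\in\mathbb Z/p_k\mathbb Z$. Give it the uniform product measure. The wall of stage $k$ is $\{\sigma_k=s_k\}$, and its gates are given by $x_k\equiv r_k \pmod{p_k}$. On $\hat E=\bar{\mathbb N}^4\times\Omega$ define \emph{levels} $\ell_0,\ell_1,\dots$ by the first applicable line of
\begin{equation}\label{level}
\ell_{k-1}=\begin{cases}
2&\text{if stage $k$ is closed},\\
0&\text{if }\ell_k=0\text{ or }\sigma_k<s_k,\\
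2&\text{if }\sigma_k>s_k,\text{ or if }\ell_k=2\text{ and }x_k\equiv r_k,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
This recursion terminates. If $\sigma_k=0$, then $\ell_{k-1}=0$. If $\sigma_k>0$, then $\ell_{k+1}=2$ by \eqref{order}, and two applications of \eqref{level} give $\ell_{k-1}$.

Say that $s_k$ is \emph{revealed} if $\ell_k\ge1$, and that $r_k$ is revealed if $\ell_k=2$. All other entries of $\omega$ are \emph{hidden}. The right side of \eqref{level} is nondecreasing in $(x_k,y_k,\ell_k)$ and depends only on revealed entries. Hence:
\begin{itemize}
\item[(a)] $\ell_k$ is locally constant on $\hat E$, and involves only the entries of $\omega$ of index $k+1$ and $k+2$;
\item[(b)] the levels do not decrease when the counters decrease;
\item[(c)] changing hidden entries changes no level.
\end{itemize}
Let $\pi(m,\omega)$ be obtained from $(m,\omega)$ by replacing each hidden entry with a symbol $*$. By (a), $\pi$ is continuous for the product topology. So $E=\pi(\hat E)$ is compact and metrizable. By (c), the levels are continuous functions on $E$. We put
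\[
f=\ind_{\{\ell_0=1\}}.
\]

\subsubsection*{\textbf{Step 2}}
We construct the semigroups. For $\Phi\in C(\hat E)$ and $z\in E$, let $\Pi\Phi(z)$ be the mean of $\Phi$ when the stars in $z$ are filled in independently and uniformly. Then $\Pi\Phi\in C(E)$ by dominated convergence, and $\Pi(\phi\circ\pi)=\phi$ by (c).

Fix $m$, and let $\Pi_m$ be the operator on $C(\Omega)$ that averages over the entries hidden at $m$. Whether an entry is hidden depends only on entries of higher index. Therefore resampling the hidden entries preserves the product measure. It also preserves $\pi(m,\omega)$, so $\Pi_m$ is the conditional expectation given $\pi(m,\cdot)$. If $m'\le m$, then $\pi(m',\omega)$ determines $\pi(m,\omega)$, by (b) and (c). Consequently
\begin{equation}\label{tower}
\Pi_m\Pi_{m'}=\Pi_m,\qquad m'\le m.
\end{equation}
This holds at every point of $\Omega$, since both sides give continuous functions and the measure has full support.

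Let $\hat P^i_t$ be the Feller semigroup on $\hat E$ that runs counter $i$ and fixes everything else. These four semigroups commute. Define $P^i_t\phi=\Pi\hat P^i_t(\phi\circ\pi)$ for $\phi\in C(E)$. The counters only decrease, and their motion does not depend on $\omega$, so \eqref{tower} gives
\begin{equation}\label{inter}
P^i_t\,\Pi=\Pi\,\hat P^i_t.
\end{equation}
The operators $P^i_t$ are positive and preserve constants. Since $\Pi$ maps onto $C(E)$, \eqref{inter} shows that they form commuting strongly continuous semigroups.

Let $K_N=\{z\in E:\max_im_i\le N\}$, which is open and compact. For finite $m$, let $\hat L_i\Phi$ be the rate of counter $i$ times $\Phi(m-e_i,\omega)-\Phi(m,\omega)$. If $\Phi\in C(\hat E)$ is constant outside $\pi^{-1}(K_N)$, then it lies in the domain of each generator on $\hat E$. By \eqref{inter}, $\Pi\Phi\in D$ and
\begin{equation}\label{gen}
L_i\Pi\Phi=\Pi\hat L_i\Phi\quad\text{on }K_N.
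\end{equation}
The constant does not affect \eqref{gen}, and it can be taken arbitrarily large of either sign. Thus every function in $C(K_N)$ is a test function for extrema over $K_N$, with $L_i$ given by \eqref{gen}. Constant test functions show that subsolutions satisfy $u\le1$ and supersolutions satisfy $v\ge0$.

Let $t_k\in C(E)$ be the sum, over the two counters serving stage $k$, of the expected time to reach a value at most $\nu_{k-2}$. Then $0\le t_k\le4/p_k$, and $L_it_k\le0$ on $K_N$. If stage $k$ is open, then $L_it_k=-1$ for both of its counters. For the other pair, $L_it_k=0$. Put
\[
c_k=1+2\gamma(\lambda_{k+1}),\qquad\Delta_k=2\gamma(\lambda_1)+\sum_{j=1}^k\frac{1+4c_j}{p_j},\qquad\Delta=\lim_k\Delta_k.
\]
Then $\Delta=5/16+O(\eps)$. We take $\eps$ so small that $\Delta<1/2$.

\subsubsection*{\textbf{Step 3}}
We bound supersolutions from below after a miss. In $\hat E$ define, for $k\ge1$,
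\[
C_k=\{\ell_k\ge1,\ \sigma_k=s_k,\ x_k\not\equiv r_k\},\qquad W_0=C_1,\qquad W_k=C_{k+1}\cap\{\sigma_k\le s_k\}.
\]
Let $\psi_k=\Pi\ind_{W_k}$. On $C_k$, stage $k$ is open and $\ell_{k-1}=1$. By (b), a step of a counter can leave $C_k$ only if it changes $\sigma_k$, and such a step has rate $\lambda_k$.

\begin{lemma}\label{lem:low}
Every supersolution $v$ satisfies $v\ge\psi_k-\Delta_k$ on $K_N$, for all $k\ge0$ and all $N$.
\end{lemma}

\begin{proof}
For $k=0$, let $z$ minimize $v-\psi_0$ over $K_N$. We may assume $\psi_0(z)>0$, so that $f(z)=1$. We have $L_3\psi_0,L_4\psi_0\ge0$ and $L_1\psi_0,L_2\psi_0\ge-\lambda_1$. Hence $v(z)\ge1+F(L\psi_0(z))\ge1-\Delta_0$, as required.

Let $k\ge1$ and assume the claim for $k-1$. Put $\phi=\psi_k-c_kt_k$ and let $z$ minimize $v-\phi$ over $K_N$. It suffices to show
\[
v(z)\ge\psi_k(z)-1/p_k-\Delta_{k-1}.
\]
This is clear if $\psi_k(z)=0$. Otherwise, at $z$, stage $k+1$ is open, $\ell_k=1$, and $\sigma_k\le s_k$. In particular $s_k$ is revealed and $r_k$ is hidden.

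\textbf{Case 1:} $\sigma_k=s_k$. If $k\ge2$, then $\sigma_{k-1}=0$ by \eqref{order}. So a filling of $z$ lies in $W_{k-1}$ exactly when $x_k\not\equiv r_k$. Thus $\psi_{k-1}(z)=1-1/p_k$, and the induction hypothesis applies.

\textbf{Case 2:} $\sigma_k<s_k$. A step of a counter serving stage $k$ cannot leave $W_k$, so $L_i\phi(z)\ge c_k$ for both such counters. For the other two, $L_i\phi(z)\ge-\lambda_{k+1}$. Hence $v(z)\ge F(L\phi(z))\ge c_k-2\gamma(\lambda_{k+1})=1$.
\end{proof}

\subsubsection*{\textbf{Step 4}}
We bound subsolutions from above when a gate can still be reached. Let $d_k\in\{0,\dots,p_k-1\}$ be the residue of $r_k-x_k$, and let $U_k=\{\sigma_k\le s_k<\sigma_k+d_k\}$. Declare stage $0$ to be always open. For $k\ge1$ define $\phi_k\in C(E)$ by
\[
\phi_k=\begin{cases}
0&\text{if stage $k$ or stage $k-1$ is closed},\\
1/p_k&\text{if both are open and }\ell_k<2,\\
\ind_{U_k}&\text{if both are open and }\ell_k=2.
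\end{cases}
\]
Put $\phi=\sum_{k\ge1}(\phi_k+c_kt_k)$. On $K_N$ only finitely many stages are open, and the sum has finitely many nonzero terms.

\begin{lemma}\label{lem:up}
Every subsolution $u$ satisfies $u\le\phi+2\gamma(\lambda_1)$ on $K_N$, for all $N$.
\end{lemma}

\begin{proof}
Let $z$ maximize $u-\phi$ over $K_N$. We may assume $u(z)>\phi(z)$. Then $\phi(z)<1$ and $u(z)>0$, so
\begin{equation}\label{sub}
u(z)\le F(L\phi(z))+f(z).
\end{equation}

First, no open stage $k\ge0$ has $\ell_k=1$ at $z$. Otherwise take the largest such $k$. By \eqref{level}, stage $k+1$ is open, $\sigma_{k+1}=s_{k+1}$ and $\ell_{k+1}\ge1$. By maximality $\ell_{k+1}=2$, and then $d_{k+1}\ne0$. This gives $\phi_{k+1}(z)=1$, which is impossible. In particular $f(z)=0$.

Next we estimate $L_i\phi_k(z)$. It vanishes unless stages $k$ and $k-1$ are both open, so assume that they are.

\textbf{Case 1:} $\ell_k=0$. Then $\phi_k(z)=1/p_k$, and $s_k,r_k$ are hidden. After a step of any counter, the new level $\ell_k$ is independent of $(s_k,r_k)$, by (a). The event $U_k$ has probability at most $(p_k-1)/(p_k^2-1)<1/p_k$. Hence $L_i\phi_k(z)\le0$ for all $i$.

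\textbf{Case 2:} $\ell_k=2$. Then $U_k$ fails at $z$, and $L_i\phi_k(z)=0$ unless the step of counter $i$ changes $\sigma_k$. In that case $L_i\phi_k(z)\le\lambda_k$, and by \eqref{order} $k$ is the largest open stage of its parity. A step of the first counter of the pair avoids $U_k$ if $d_k\ne0$, and a step of the second avoids it if $d_k=0$.

So each pair contains a counter $i$ with $L_i\phi_k(z)\le0$ for all $k$. Call such a counter \emph{safe}. Let $j$ be the largest index such that stages $0,\dots,j$ are all open. By \eqref{order}, stages $k$ and $k-1$ are both open only if $k\le j$. Hence $L_i\phi(z)\le\lambda_{\max(j,1)}$ for every $i$.

If $j\le1$, this gives $F(L\phi(z))\le2\gamma(\lambda_1)$. If $j\ge2$, the terms $c_jt_j$ and $c_{j-1}t_{j-1}$ give $L_i\phi(z)\le-c_{j-1}$ for the safe counters of both pairs. Then $F(L\phi(z))\le-c_{j-1}+2\gamma(\lambda_j)<0$. In either case \eqref{sub} yields $u(z)\le2\gamma(\lambda_1)$, which proves the lemma.
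\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $k\ge2$. Place the counters serving stage $k$ at $\nu_k$ and the other two at $\nu_{k-1}$. Take $\omega$ with $s_k=1$ and $r_k=0$, and let $z_k=\pi(m,\omega)$. At $z_k$ all stages after index $k$ are closed, $\ell_k=2$, $d_k=0$, and $\ell_j=0$ for $j<k$. By Lemma~\ref{lem:up},
\[
u(z_k)\le\Delta\quad\text{for every subsolution }u.
\]
Let $z'_k$ be the state after one step of the first counter serving stage $k$. There $\sigma_k=s_k$, $x_k\not\equiv r_k$ and $\sigma_{k-1}=0$, so $\psi_{k-1}(z'_k)=1$. By Lemma~\ref{lem:low},
\[
v(z'_k)\ge1-\Delta\quad\text{for every supersolution }v.
\]
Both sequences converge to the point $z_\infty$ at which all counters are infinite and all entries are hidden. Since $\Delta<1/2$, no continuous function is both a subsolution and a supersolution.

Finally, the functions of Proposition~\ref{prop:ex} satisfy $\underline u\le\overline u$. So $\overline u(z'_k)\ge1-\Delta$ and $\underline u(z_k)\le\Delta$. Semicontinuity gives $\overline u(z_\infty)\ge1-\Delta>\Delta\ge\underline u(z_\infty)$.
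\end{proof}

\section{Applications}\label{s:app}

Consider a uniformly elliptic Isaacs function
\begin{equation}\label{isaacs}
F(w_1,w_2)=\sup_\alpha\inf_\beta\big(b_1^{\alpha\beta}w_1+b_2^{\alpha\beta}w_2+c^{\alpha\beta}\big),
\end{equation}
where the speeds $b_i^{\alpha\beta}$ lie in a compact subset of $(0,\infty)$ and the $c^{\alpha\beta}$ are bounded. It satisfies condition (1) of Theorem~\ref{thm:comp}.

\begin{example}[Independent processes]
Any two conservative Feller processes on $E_1$ and $E_2$ define commuting semigroups on $E_1\times E_2$. So \eqref{eq} with \eqref{isaacs} has a unique viscosity solution. The factors may be, for example, the skew and sticky Brownian motions considered in \cite{DM}, or Brownian motion on the Sierpi\'nski gasket. Since $M_\rho$ preserves tensor products, the constants and the products of functions from two cores span a subspace that is dense in graph norm. By Remark~\ref{rem:core}, these test functions suffice.
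\end{example}

\begin{example}[Subordination]
A conservative Feller semigroup with generator $\mathcal L$ commutes with its subordinate semigroups. Hence Theorem~\ref{thm:uni} applies to \eqref{isaacs} with $L_1=\mathcal L$ and $L_2=-(-\mathcal L)^s$, for $0<s<1$.
\end{example}

\begin{example}[Commutation cannot be dropped]\label{ex:nc}
This is a version of Peano's example. On $\R/2\pi\mathbb Z$ let $b(x)=|\sin(x/2)|^{1/2}$. The operators $L_1=(1+b)\partial_x$ and $L_2=-\partial_x$ are Feller generators with the same domain $C^1$. Take $F(w)=w_1+w_2$, $a=1$, $f=\cos$ and $g=-1$. Since $b(0)=0$, the function $u=-1+2\cdot\ind_{\{0\}}$ is a subsolution.

Let $X^x$ be the solution of $\dot X=b(X)$, $X_0=x$, that spends no time at $0$. Put $v(x)=\int_0^\infty e^{-t}\cos X^x_t\,dt$. Then $v$ is continuous, $-1\le v<1$, and $v-bv'=f$ away from $0$. So $v'\to-\infty$ at $0$, and no test function touches $v$ there. Thus $v$ is a supersolution with $v(0)<u(0)$.
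\end{example}

\begin{remark}
We have not decided whether comparison holds for $n=3$ and general $F$, or whether surjectivity can be dropped for $n=2$. The semigroups in Theorem~\ref{thm:four} do not act on separate factors, and \eqref{F4} is not uniformly elliptic. So for $n\ge3$ the independent case and the uniformly elliptic case are also left open.
\end{remark}

\end{document}
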